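# Multicommodity Flows Over Time: A Short Proof of Weak NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a flow over time, flow needs time to cross an arc, and flow rates may vary from moment to moment. Hall, Hippler, and Skutella showed that the fractional multicommodity problem is weakly NP-hard on series-parallel networks, and also for two commodities on general networks. Both results hold with and without storage at intermediate nodes, and both for prescribed demands and for maximizing the total flow.

We give a simpler proof. It rests on one observation: a maximum flow through a chain of parallel arcs cannot wait at inner nodes during the middle of the time horizon. Adding four arcs to the chain yields all variants of the series-parallel result at once, with only three commodities. Adding fifteen arcs yields all variants of the two-commodity result.

**Keywords:** network flow, flow over time, dynamic flow, multicommodity flow, complexity

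## 1 Introduction

When several kinds of traffic share a network, one has to decide both where and when each of them travels. A single commodity can be routed efficiently. For several commodities the problem is NP-hard, although flow may be split arbitrarily. This paper gives a short explanation of that fact.

**The Model.** Flows over time go back to Ford and Fulkerson [3]. Every arc has a *capacity*, which bounds the rate at which flow may enter it, and a *transit time*, after which this flow appears at the other end. All flow must arrive within a given time horizon. In the model *with storage*, flow may wait at the nodes along its way. Section 2 contains the formal definitions.

**Results from the Literature.** Maximum $s$-$t$-flows over time [3] and single-commodity transshipments over time [5] can be computed in polynomial time. With arc costs, the single-commodity problem is NP-hard by a result of Klinz and Woeginger [8], and Kamiyama [6] has recently shown PP-hardness in a fixed graph.

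Hall, Hippler, and Skutella [4] settle the multicommodity problem without costs. They prove NP-hardness on series-parallel networks [4, Theorem 5] and for two commodities [4, Theorem 6]. Their reduction encodes $n$ numbers of a PARTITION instance in a chain of $2n$ arcs, and attaches to every arc a gadget that bounds the total amount of flow on it.

For prescribed demands and $2n+1$ commodities, their argument is already short. The other cases take more work. They use larger gadgets in which flow has to wait. If storage is prohibited, waiting is simulated by further gadgets, justified by a discretization lemma of Fleischer and Skutella [2]. The maximization versions also need exchange arguments, whose details are left out in [4].

**Contribution of this Paper.** We prove both theorems in full, without attaching anything to the individual arcs of the chain. Each theorem needs one instance, which serves both storage models and both objectives; see Table 1. The series-parallel instance has three commodities. We are not aware of an earlier hardness proof for series-parallel networks with a fixed number of commodities. Our two-commodity network is not series-parallel, and we do not revisit the strong NP-hardness results for simple paths in [4].

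**Table 1.** What the reductions add to the chain.

| | Hall, Hippler, and Skutella [4] | this paper |
|---|---|---|
| series-parallel, demands | $2n$ gadgets, $2n+1$ commodities | 4 arcs, 3 commodities |
| series-parallel, maximum flow | more commodities, simulated storage, exchange argument | same instance and proof |
| two commodities, demands | $2n$ blocking gadgets, simulated storage | 15 arcs |
| two commodities, maximum flow | further exchange arguments | same instance and proof |

The idea is to load the chain with as much flow as it can carry. Then nothing waits inside it during the middle of the time horizon. In this period, a short pulse of one commodity is forced to enter and leave at prescribed times, so its route solves PARTITION.

Several ingredients are known. The chain is the one used in [4], where similar reductions are traced to [8]. Prescribing an exact travel time is a familiar source of hardness when storage is prohibited; see [4, Section 6] and, for the same chain with time-dependent capacities, Bläsius, Feilhauer, and Westenfelder [1, Theorem 2]. The upper bound in Lemma 1 is a cut over time in the sense of [3]. Our contribution is to use its equality case to rule out waiting even where the model permits it. In Section 3.2, one commodity closes an arc to the other for a while. This device comes from the blocking and traffic light gadgets of [4].

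## 2 Preliminaries

A network is a directed graph $G=(V,E)$ with capacities $u_e>0$ and transit times $\tau_e\ge 0$. The arcs entering and leaving a node $v$ form the sets $\delta^-(v)$ and $\delta^+(v)$. Each commodity $i$ has one source $s_i$ and one sink $t_i$.

**Flows Over Time.** A flow over time with time horizon $T$ consists of measurable inflow rates $f_{e,i}\ge 0$ that vanish outside $[0,T-\tau_e)$ and satisfy $\sum_i f_{e,i}(\theta)\le u_e$. Statements about rates are meant up to null sets. The *stock* of commodity $i$ at node $v$ at time $\theta$ is

$$\sum_{e\in\delta^-(v)}\int_0^\theta f_{e,i}(\xi-\tau_e)\,d\xi\;-\;\sum_{e\in\delta^+(v)}\int_0^\theta f_{e,i}(\xi)\,d\xi .$$

For $v\ne s_i$ it must be nonnegative. For $v\notin\{s_i,t_i\}$ it must be zero at time $T$, and in the model *without storage* it must be zero at all times. The *value* $|f_i|$ is the stock of commodity $i$ at $t_i$ at time $T$.

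Our networks are acyclic, and we freely use two consequences of this. First, the total amounts of commodity $i$ on the arcs form a static flow, which decomposes into $s_i$-$t_i$-paths of total weight $|f_i|$. Second, commodity $i$ can arrive at or leave $v$ only between the times $\operatorname{dist}(s_i,v)$ and $T-\operatorname{dist}(v,t_i)$, where distances refer to transit times. This follows by induction along a topological order.

**Problem Definition.** Given a network, commodities, and a time horizon, the *multicommodity flow over time problem* is to decide whether some flow has prescribed values $|f_i|=d_i$. The *maximum multicommodity flow over time problem* has no demands and asks to maximize the *total value* $\sum_i|f_i|$.

## 3 Weak NP-Hardness Results

We reduce from PARTITION, which is NP-complete [7]. An instance consists of positive integers $a_1,\dots,a_n$ with sum $2L$, where $L$ is an integer. It is *solvable* if some of these numbers add up to $L$. Throughout, the time horizon is

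$$T:=5L+1 .$$

In each of the next two subsections we construct, in polynomial time, a network and demands $d_i$ with the following properties.

- **(A)** If the PARTITION instance is solvable, then some flow without storage meets all demands.
- **(B)** If some flow, with storage allowed, has total value at least $\sum_i d_i$, then the PARTITION instance is solvable.

Together, (A) and (B) prove NP-hardness of both problems in both storage models.

### 3.1 NP-Hardness on Series-Parallel Networks

**Theorem 1.** *On series-parallel networks with three commodities, both the multicommodity flow over time problem and its maximum version are NP-hard, whether or not storage is allowed.*

**The Chain.** Take nodes $v_0,\dots,v_n$. For $j=1,\dots,n$, join $v_{j-1}$ to $v_j$ by two arcs of capacity 1: a *short* arc with transit time 0 and a *long* arc with transit time $a_j$. In both of our networks, no other arc leaves $v_0,\dots,v_{n-1}$ or enters $v_1,\dots,v_n$, and the *inner* nodes $v_1,\dots,v_{n-1}$ are not terminals.

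If the PARTITION instance is solvable, the chain consists of two arc-disjoint paths of transit time $L$. By splitting flow evenly between them, we can then use the chain like a single arc of capacity 2 and transit time $L$.

Now consider an arbitrary instance and an arbitrary flow, with storage allowed. Let $A_j(\theta)$ and $D_j(\theta)$ be the amounts of flow, summed over all commodities, that have arrived at $v_j$ and departed from $v_j$ by time $\theta$. Call the chain *full* if $A_n(T)=8L+2$.

**Lemma 1.** *We have $A_n(T)\le 8L+2$. If the chain is full, then at every time $\theta\in[2L,3L+1]$ all stocks at inner nodes are zero, and*

$$D_0(\theta)=2\theta,\qquad A_n(\theta)=2(\theta-L).$$

*Proof.* Flow that arrives at $v_j$ by time $\theta+a_j$ has either left $v_{j-1}$ by time $\theta$ or taken the short arc during $[\theta,\theta+a_j]$. Hence

$$A_j(\theta+a_j)\le D_{j-1}(\theta)+a_j .$$

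Put $\sigma_j:=a_1+\dots+a_j$ and fix $\xi\in[0,3L+1]$. Apply this inequality with $\theta=\xi+\sigma_{j-1}$ and sum over $j$. This gives

$$A_n(\xi+2L)\le D_0(\xi)+2L-S,\qquad\text{where}\quad S:=\sum_{j=1}^{n-1}\bigl(A_j(\xi+\sigma_j)-D_j(\xi+\sigma_j)\bigr).$$

Here $S$ is a sum of stocks, so $S\ge0$. Flow leaves $v_0$ and arrives at $v_n$ at rate at most 2. Therefore

$$A_n(T)-2(3L+1-\xi)\;\le\;A_n(\xi+2L)\;\le\;D_0(\xi)+2L-S\;\le\;2\xi+2L. \tag{1}$$

The outer terms give $A_n(T)\le 8L+2$.

If the chain is full, (1) holds with equality throughout. Thus $D_0(\xi)=2\xi$, $A_n(\xi+2L)=2\xi+2L$, and $S=0$ for every $\xi\in[0,3L+1]$. The last equation says that the inner node $v_j$ has no stock during $[\sigma_j,\sigma_j+3L+1]$. This interval contains $[2L,3L+1]$. □

**Lemma 2.** *Let the chain be full. Suppose that some commodity leaves $v_0$ only during $[2L,2L+1)$, and that a positive amount of it arrives at $v_n$ during $[3L,3L+1)$. Then the PARTITION instance is solvable.*

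*Proof.* The commodity is not in the chain before time $2L$. By Lemma 1, it therefore has no stock at any inner node up to time $3L+1$, so its departure rate there equals its arrival rate. By induction on $j$, up to time $3L+1$ it arrives at $v_j$ only during intervals $[2L+b,\,2L+b+1)$, where $b$ is a subset sum of $a_1,\dots,a_j$. For $j=n$, one of these intervals meets $[3L,3L+1)$. Since $b$ is an integer, $b=L$. □

*Proof of Theorem 1.* Extend the chain by four arcs of capacity 2, with the transit times shown:

$$s_3\xrightarrow{\;1\;}s_2\xrightarrow{\;2L\;}s_1=v_0\rightrightarrows v_1\rightrightarrows\cdots\rightrightarrows v_n=t_3\xrightarrow{\;2L\;}t_2\xrightarrow{\;1\;}t_1 .$$

This network is series-parallel. The demands are $d_1=d_3=4L$ and $d_2=2$, with sum $8L+2$.

(A) Use the chain as one arc of transit time $L$. Every source sends its demand at rate 2, starting at time 0, and nothing waits. Commodities 1, 2, and 3 pass $v_0$ during $[0,2L)$, $[2L,2L+1)$, and $[2L+1,4L+1)$, respectively. So they follow one another on every shared arc, and each finishes at its sink at time $T$.

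(B) Let the total value be at least $8L+2$. All flow crosses the chain, so the chain is full by Lemma 1. Only commodity 1 can leave $v_0$ before time $2L$, and all of it must reach $v_n$ by time $3L$. Only commodities 1 and 2 can leave $v_0$ before time $2L+1$, and both must reach $v_n$ by time $3L+1$. With Lemma 1 we get

$$\begin{aligned}
4L&=D_0(2L)\le |f_1|\le A_n(3L)=4L,\\
4L+2&=D_0(2L+1)\le |f_1|+|f_2|\le A_n(3L+1)=4L+2 .
\end{aligned}$$

Equality holds everywhere, so $|f_2|=2$. Since $D_0(2L+1)=|f_1|+|f_2|$, all of commodity 2 leaves $v_0$ during $[2L,2L+1)$. Since $A_n(3L)=|f_1|$, all of it arrives at $v_n$ during $[3L,3L+1)$. Lemma 2 completes the proof. □

If parallel arcs are unwanted, subdivide every short arc into two short arcs. This changes nothing, since flow waiting at a new node can wait at the next node instead.

### 3.2 NP-Hardness for Two Commodities

**Theorem 2.** *On acyclic networks with two commodities, both the multicommodity flow over time problem and its maximum version are NP-hard, whether or not storage is allowed.*

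Commodity 1 now travels both ahead of the pulse and behind it. Commodity 2 makes room for its pulse by occupying an arc $g$ in front of the chain and an arc $h$ behind it, each for one unit of time. A third shared arc $(s_2,w)$ limits the total amount of commodity 2.

**The Network.** Add the nodes $s_1,s_2,w,p,p',q,q',t_1,t_2$ and the following arcs to the chain.

| arcs | capacity | transit time |
|---|---|---|
| $(s_1,p)$, $g=(p,p')$, $(p',v_0)$, $(v_n,q)$, $h=(q,q')$, $(q',t_1)$ | 2 | 0 |
| $(w,v_0)$, $(v_n,t_2)$, $(w,p)$, $(q',t_2)$ | 2 | $2L$ |
| $(p',t_2)$, $(w,q)$ | 2 | $3L$ |
| $(s_1,s_2)$ | 6 | 1 |
| $(s_2,w)$, $(w,t_1)$ | 6 | 0 |

A topological order is $s_1,s_2,w,p,p',v_0,\dots,v_n,q,q',t_1,t_2$. The demands are $d_1=38L$ and $d_2=6$.

*Proof of Theorem 2.* (A) Use the chain as one arc of transit time $L$, and send flow without waiting as follows.

| commodity | path | rate | departure times |
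|---|---|---|---|
| 1 | $s_1,p,p',v_0,\dots,v_n,q,q',t_1$ | 2 | $[0,2L)\cup[2L+1,4L+1)$ |
| 1 | $s_1,s_2,w,t_1$ | 6 | $[0,5L)$ |
| 2 | $s_2,w,v_0,\dots,v_n,t_2$ | 2 | $[0,1)$ |
| 2 | $s_2,w,p,p',t_2$ | 2 | $[0,1)$ |
| 2 | $s_2,w,q,q',t_2$ | 2 | $[0,1)$ |

Both demands arrive by time $T$. The commodities share only $(s_2,w)$, $g$, the chain, and $h$. Commodity 2 enters $(s_2,w)$ during $[0,1)$, enters $g$ and the chain during $[2L,2L+1)$, and enters $h$ during $[3L,3L+1)$. Commodity 1 avoids these times, so all capacities are respected.

(B) Let the total value be at least $38L+6$. Let $c_i$ be the amount of commodity $i$ that crosses the chain, and let $x\le 6(T-1)=30L$ be the amount of commodity 1 on $(s_1,s_2)$. Let $y$ and $z$ be the amounts of commodity 2 on $(p',t_2)$ and $(w,q)$, respectively.

The $y$ units cannot reach $p$ before time $2L$ and must leave $p'$ by time $2L+1$, so they pass $g$ during $[2L,2L+1)$. Likewise, the $z$ units pass $h$ during $[3L,3L+1)$. In particular, $y,z\le2$.

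Every $s_1$-$t_1$-path uses $(s_1,s_2)$ or the chain. Every $s_2$-$t_2$-path uses exactly one of $(p',t_2)$, $(w,q)$, and the chain. Thus $|f_1|\le x+c_1$ and $|f_2|=c_2+y+z$. By Lemma 1,

$$38L+6\;\le\;x+(c_1+c_2)+y+z\;\le\;30L+(8L+2)+2+2=38L+6 .$$

Hence the chain is full, $x=30L$, and $y=z=2$. The arc $(s_2,w)$ gives $x+|f_2|\le 6T=30L+6$, and so $c_2\le2$. It remains to check the two timing conditions of Lemma 2.

By Lemma 1, $4L+2$ units leave $v_0$ before time $2L+1$. Those of commodity 1 have passed $g$, because the path $s_1,s_2,w,v_0$ has transit time $2L+1$. Up to that time, $g$ has room for only $2(2L+1)-y=4L$ units of commodity 1. So at least two of the units belong to commodity 2. This commodity cannot reach $v_0$ before time $2L$, and $c_2\le 2$. It therefore leaves $v_0$ only during $[2L,2L+1)$.

Again by Lemma 1, $4L+2$ units arrive at $v_n$ during $[3L,T)$. Those of commodity 1 must pass $h$ in this interval, where there is room for only $2(2L+1)-z=4L$ of them. So at least two units of commodity 2 arrive at $v_n$ from time $3L$ on. They arrive before time $3L+1$, because $\operatorname{dist}(v_n,t_2)=2L$. Lemma 2 completes the proof. □
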